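# Which Loadings Need No Debiasing in Exponential Family PCA for Count Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential family PCA estimates a score vector for every observation, and this biases the likelihood equations for the loadings. We determine the loadings for which the leading term of this bias vanishes, whatever the scores are. For Poisson data, among all real loading matrices of any size and rank, they are exactly those produced by a simple splitting rule. For these loadings the bias then vanishes exactly, however sparse the counts. For other count distributions, under a sign condition that is unnecessary when the variance increases with the mean, the loadings can only cluster identically distributed columns. There is one exception: the overdispersed family with variance function $(\tau/2)\sinh(2\lambda/\tau)$ also admits $2\times2$ blocks, and there the bias vanishes to first order but not exactly. The Poisson result also classifies the orbits of positive diagonal matrix groups that are minimal submanifolds of Euclidean space.

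## 1 Introduction

Word frequencies, species abundances and listening histories are recorded as matrices of small counts. Exponential family PCA (Collins et al., 2001) summarizes such a matrix by a low-rank matrix of natural parameters, fitting loadings and scores by joint maximum likelihood.

The scores are incidental parameters, so more rows do not in general remove the bias of the loadings. Huang and Lee (2023) document this for the Poisson version, which they call Poisson SVD. They correct the loadings by an iterated bootstrap, and the scores by SIMEX or by the method of Firth (1993). Yet one component with constant loadings is the Poisson fixed effects model, which has no incidental parameter bias (Lancaster, 2000). We ask which other loadings, and which other count distributions, share this property.

Earlier work treats particular designs. The leading bias vanishes in Poisson panels with two-way effects (Fernández-Val and Weidner, 2016), but not in general with three-way effects (Weidner and Zylkin, 2021). The closest result is that of Mano (2025, Theorem 2.9), whose argument shows that a graphical log-linear model has exactly unbiased fitted means if and only if it is decomposable. A related literature studies models with a rational maximum likelihood estimator (Huh, 2014; Duarte et al., 2021; Coons and Sullivant, 2021). We know of no earlier classification under the weaker hypothesis that only the first-order bias vanishes.

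We give that classification for real loadings and general count distributions. In the Poisson case, the main step shows that zero first-order bias forces the estimator to be rational. We then use the Horn parametrization argument of Kapranov (1991) and Huh (2014), and we extract a chordal graph. This last step was suggested by Radchenko and Rodriguez Villegas (2019), who connect chordality with hypergeometric series. Other count distributions reduce to the Poisson case in the sparse limit.

Section 2 introduces the bias and gives three examples. Section 3 states the classification, and Section 4 discusses its scope. All proofs are in the appendices.

## 2 Background and Motivation

### 2.1 Exponential family PCA on count data

A *count family* has probabilities $c_xe^{\theta x-\kappa(\theta)}$ for $x=0,1,2,\dots$, with $c_0,c_1>0$. The parameter $\theta$ ranges over the interior $\Theta$ of the natural parameter space. A row $X$ of the data has $d$ independent entries from this family, with
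$$\theta_j=\mu_j+v_j^\top a .$$
The loading matrix $V=[v_1,\dots,v_d]^\top$ has rank $k$. The score $a$ lies in the open convex set $\mathcal A=\{a:\theta\in\Theta^d\}$, assumed nonempty. Columns with $v_j=0$ play no role, and we delete them. Write
$$\lambda_j=\kappa'(\theta_j),\qquad w_j=\kappa''(\theta_j),\qquad W=\operatorname{diag}(w),\qquad I=V^\top WV,$$
$$\gamma=\kappa'''/\kappa'',\qquad r_j=v_j^\top I^{-1}v_j,\qquad \xi_j=\gamma(\theta_j)\,r_j .$$

### 2.2 First-order bias

The likelihood equations for $(\mu,V)$ set the sum over rows of $\{\lambda(\hat a)-X\}(1,\hat a^\top)$ to zero. To expand the bias of one term at the true $(\mu,V)$, replace $X$ by the average $Y$ of $\rho$ independent copies. For Poisson data this amounts to multiplying all means by $\rho$.

Let $\hat a$ maximize the likelihood over a compact neighborhood of $a$ in $\mathcal A$. We allow a corrected score $\tilde a=\hat a+c(\hat a)/\rho$ with $c$ continuous. Firth's estimator has this form to first order. The following is a version of the standard expansion (Cordeiro and McCullagh, 1991).

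**Proposition 1.** *As $\rho\to\infty$,*
$$\rho\,E\big[\{\lambda(\tilde a)-Y\}(1,\tilde a^\top)\big]\to\{\beta(a)+WVc(a)\}(1,a^\top),\qquad \beta=\tfrac12W(\xi-VI^{-1}V^\top W\xi).$$

Since $V^\top\beta=0$, the vector $\beta+WVc$ vanishes only if $\beta=0$ and $c=0$. Thus no such correction of the scores can cancel $\beta$. We call $(\mu,V)$ *first-order unbiased* if $\beta\equiv0$, that is, if
$$\xi(a)\in\operatorname{col}(V)\quad\text{for all }a\in\mathcal A. \tag{U}$$
The same condition arises when $\mu$ is known and only the loading equations are used. By analyticity, (U) holds as soon as it holds on a set of scores of positive measure.

### 2.3 Motivating examples

**Example 1.** For Poisson data with $k=1$, we have $\xi_j=v_j^2/I$. So (U) holds only when all loadings are equal.

**Example 2.** Index Poisson columns by the cells of a two-way table, with additive row and column scores. The fitted means are unbiased. This remains true for a $3\times3$ table with one cell removed, so the answer extends beyond graphical models.

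**Example 3.** Take four columns subject only to $\theta_1+\theta_4=\theta_2+\theta_3$. We will see that (U) fails for binomial and negative binomial counts. However, it holds for
$$\kappa(\theta)=\tau\sum_{j\text{ odd}}\frac{e^{j\theta}}{j^2},\qquad\theta<0,\quad\tau>0. \tag{1}$$
This is the law of $\sum_{j\text{ odd}}jN_j$, where the $N_j$ are independent Poisson variables with means $\tau e^{j\theta}/j^2$. Its mean is $\lambda=\tau\operatorname{artanh}e^\theta$ and its variance is $(\tau/2)\sinh(2\lambda/\tau)$. We call (1), up to a shift of $\theta$, a *sinh family*. Dilogarithmic families of this kind appear in Letac (2022).

## 3 Classification of Unbiased Loadings

### 3.1 Poisson SVD

Let $\mathcal V$ be a finite spanning subset of $\mathbb R^k$, and let $f$ be a nonzero linear form with values in $\{0,1\}$ on $\mathcal V$. The *split* of $\mathcal V$ along $f$ is
$$\{(v,0):v\in\mathcal V\}\cup\{(v,1):v\in\mathcal V,\ f(v)=1\}\subset\mathbb R^{k+1}.$$
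Each column with $f=1$ is divided in two, and the new score sets the common proportion. A *splitting configuration* is obtained from $\{1\}\subset\mathbb R$ by successive splits and an invertible linear map. A split is a simple toric fiber product (Sullivant, 2007), and the construction is related to balanced staged trees (Duarte and Solus, 2021).

**Theorem 1.** *For Poisson data, $(\mu,V)$ is first-order unbiased if and only if*

1. *the distinct loading vectors form a splitting configuration, and*
2. *the map $v\mapsto\log\sum_{j:v_j=v}e^{\mu_j}$ is the restriction of a linear function.*

*In that case the maximum likelihood fitted means, with infinite scores allowed, satisfy $\hat\lambda=E[X\mid V^\top X]$.*

The last statement makes the residuals $X-\hat\lambda$ exactly orthogonal to every bounded function of $V^\top X$, including any truncated score estimate. So a condition on the leading term for large counts removes the bias at every level of sparsity. For each $k$, only finitely many configurations qualify up to linear maps. In every other case $\beta(a)\neq0$ for almost every score.

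### 3.2 Other count families

**Assumption 1.** There is a vector $a$ with $v_j^\top a<0$ for all $j$.

This says that the model can describe arbitrarily sparse rows. It holds whenever the model contains a row effect. If $\kappa'''>0$, as in every infinitely divisible count family, it follows from (U), because $\xi$ is then a positive vector in $\operatorname{col}(V)$. For binary or binomial data it can always be arranged by exchanging successes and failures in some columns.

A *cluster* is a set of columns with the same $(\mu_j,v_j)$. A *$2\times2$ block* consists of four clusters of equal size whose natural parameters are subject only to $\theta_1+\theta_4=\theta_2+\theta_3$. The model is a *direct sum* of groups of columns if $\mathbb R^k$ is the direct sum of the spans of their loading vectors.

**Theorem 2.** *Suppose that the count family is not Poisson and that Assumption 1 holds.*

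1. *If it is not a sinh family, then (U) holds if and only if the model is a direct sum of clusters.*
2. *If it is a sinh family, then (U) holds if and only if the model is a direct sum of clusters and $2\times2$ blocks. The fitted means in a $2\times2$ block are not exactly unbiased.*

In particular, logistic PCA and negative binomial PCA with the canonical link escape first-order bias only by clustering columns. Part 2 shows that the passage from first-order to exact unbiasedness in Theorem 1 is not a general fact about exponential families.

### 3.3 Minimal submanifolds

In the coordinates $y_j=\int^{\theta_j}\sqrt{\kappa''}$, the Fisher metric is Euclidean. The model has induced metric $I$ and tangent space $W^{1/2}\operatorname{col}(V)$. The trace of the Hessian of $y(a)$ with respect to $I$ is $\frac12W^{1/2}\xi$. Hence (U) says that the model has zero mean curvature.

For Poisson data $y=2\sqrt\lambda$. Theorem 1 therefore lists all minimal submanifolds of the positive orthant that are orbits of connected groups of positive diagonal matrices. Rank-one matrices are a known example (see Kozhasov, 2021).

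The hypersurface in Example 3 is also known in geometry, in the form $\wp(y_1)\wp(y_4)=\wp(y_2)\wp(y_3)$ (Hoppe and Tkachev, 2019). What Theorem 2 adds is its statistical meaning and its uniqueness as an exception, in every dimension and codimension.

## 4 Conclusion and Discussion

First-order bias in the loading equations is absent only for an explicit list of models. Outside this list, substituting corrected scores does not remove it. This supports the decision of Huang and Lee (2023) to correct the loadings separately.

Our results concern the likelihood equations at the true parameter. They do not assert that the global maximizer of the joint likelihood is consistent for the listed models. We have also assumed one family for all columns. Mixed families remain open, as does the removal of Assumption 1 for general count families.

## Appendix A. Proof of Proposition 1 and Reductions

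*Proof of Proposition 1.* For $Y$ near $\lambda(a)$, the estimate $\hat a$ is the smooth solution of $V^\top\lambda(\hat a)=V^\top Y$. Its Jacobian at $\lambda(a)$ is $I^{-1}V^\top$. Other values of $Y$ contribute exponentially little.

When $c=0$, Taylor's theorem gives the limit as $\frac12\mathcal L$ applied to the integrand at $Y=\lambda(a)$, where $\mathcal L=\sum_iw_i\,\partial^2/\partial Y_i^2$. The chain rule gives $\mathcal L\lambda(\hat a)=W(\xi+V\mathcal L\hat a)$. Together with $V^\top\mathcal L\lambda(\hat a)=0$, this yields $\frac12\mathcal L\lambda(\hat a)=\beta$. The cross term in the product is
$$(WVI^{-1}V^\top-\mathrm{Id})WVI^{-1}=0 .$$
Replacing $\hat a$ by $\tilde a$ adds $WVc(a)(1,a^\top)/\rho+o(1/\rho)$ to the expectation. ∎

In proving necessity we may use Assumption 1, since for Poisson data it follows from (U). Rescale the $c_x$ and shift $\theta$ so that $c_0=c_1=1$. With $z=e^\theta$, we then have $\kappa''=z+O(z^2)$ and $\gamma=1+O(z)$.

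**Merging columns.** Poisson columns with equal loading vectors can be summed without changing (U).

For other families, (U) and $v_i=v_j$ give $\gamma(\theta+\mu_i)=\gamma(\theta+\mu_j)$ for all sufficiently negative $\theta$. If $\mu_i\ne\mu_j$, then $\gamma$ is periodic near $-\infty$ with limit 1. This forces $\gamma\equiv1$, which is the Poisson family. Such columns therefore form a cluster. We merge it and put $w_j=\kappa''(\theta_j)/\nu_j$, where $1/\nu_j$ is its size.

From now on the $v_j$ are distinct. Let $C$ be the cone they generate. A *face* of the model is the submodel formed by the $v_j$ in a nonzero face of $C$. The model is *homogeneous* if some linear form $g$ has $g(v_j)=1$ for all $j$.

**Lemma 1.** *Condition (U) passes to faces.*

*Proof.* Move $a$ in a direction that fixes $\theta_j$ on the face and sends every other $\theta_j$ to $-\infty$. Since
$$r_j=\min\Big\{\sum_i y_i^2/w_i:\ \sum_iy_iv_i=v_j\Big\},$$
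each $r_j$ on the face converges to its value in the submodel. Column spaces are closed, so the submodel satisfies (U) on an open set, and hence everywhere. ∎

## Appendix B. Proof of Theorem 1

### B.1 Sufficiency

After merging, absorb $\mu$ into the score. We induct on the number of splits, the case of one column being clear.

A split model has means $\lambda'_vp$ and $\lambda'_v(1-p)$ where $f(v)=1$, and $\lambda'_v$ elsewhere. Here $\lambda'$ belongs to the smaller model and $p\in(0,1)$ is free. The likelihood factors into that of the pooled counts and a binomial likelihood for $p$. For the loading vector $(v,\eta)$, with $\eta\in\{0,1\}$, this gives
$$r_{(v,\eta)}=r'_v+\frac{(\eta-pf(v))^2}{p(1-p)\sum_{u:f(u)=1}\lambda'_u}.$$
The numerator equals $(1-2p)\eta+p^2f(v)$, which is linear in $(v,\eta)$. So (U) is preserved.

Given the pooled counts, $\hat p$ is unbiased if their total on $\{f=1\}$ is positive. If that total is zero, then $\hat\lambda'$ vanishes on $\{f=1\}$. Thus unbiasedness of $\hat\lambda$ is also preserved. Undoing the merge multiplies fitted means by known proportions. Completeness of $V^\top X$ now gives $\hat\lambda=E[X\mid V^\top X]$.

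### B.2 Necessity for homogeneous models

Let a homogeneous Poisson model satisfy (U). The map $a\mapsto t=\sum_j\lambda_jv_j$ is an analytic diffeomorphism from $\mathbb R^k$ onto the interior $\Omega$ of $C$ (Birch, 1963). Regard $\lambda_j$ and $D=\det I$ as functions of $t$. Then $\sum_j\lambda_j=g(t)$, and the derivatives in a direction $u$ are
$$\partial_u\log\lambda_j=v_j^\top I^{-1}u,\qquad\partial_u\log D=b^\top u,\qquad b=I^{-1}V^\top Wr .$$
Condition (U) says that $r=Vb$, which is the same as
$$\partial_{v_j}(D/\lambda_j)=0\quad\text{for every }j. \tag{2}$$
It also places all $v_j$ on the ellipsoid $v^\top I^{-1}v=b^\top v$. Hence each $v_j$ is a vertex of their convex hull $P$.

**Step 1: the functions $\lambda_j(t)$ are rational.** We induct on $k$. For $k=1$ there is one column, and the claim is clear.

For $k\ge2$, fix $j$ and choose coordinates in which $v_j=(1,0,\dots,0)^\top$. Let $u_i$ and $y$ be the last $k-1$ coordinates of $v_i$ and $t$. Since $v_j$ is a vertex and the model is homogeneous, the $u_i$ with $i\ne j$ are distinct and lie in an open half-space.

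Follow the ray $t+sv_j$ as $s\to\infty$. The identity $\sum_{i\ne j}\lambda_iu_i=y$ bounds these $\lambda_i$, while $\lambda_j\to\infty$. Along a subsequence, $\lambda_i\to\lambda_i^*$ for $i\neq j$. Put
$$J=\{i:\lambda_i^*>0\},\qquad I_*=\sum_{i\in J}\lambda_i^*u_iu_i^\top .$$
By (2), $D/\lambda_j$ is constant on the ray. Passing to the limit gives
$$D(t)/\lambda_j(t)=\det I_*. \tag{3}$$
In particular, the matrix $U_J$ with rows $u_i^\top$, $i\in J$, has rank $k-1$.

By homogeneity, $v_i-v_j$ is a linear function of $u_i$. Therefore
$$(\log\lambda_i-\mu_i)_{i\in J}\in(\log\lambda_j-\mu_j)\mathbf 1+\operatorname{col}(U_J).$$
The left side converges while $\log\lambda_j\to\infty$. It follows that $\mathbf 1\in\operatorname{col}(U_J)$, and then that the limit of the left side lies in $\operatorname{col}(U_J)$. So $\lambda^*$ is the mean vector at $y$ of the homogeneous model $(\mu_i,u_i)_{i\in J}$.

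Moreover $I^{-1}\to\operatorname{diag}(0,I_*^{-1})$. The limit of $r$ lies in $\operatorname{col}(V)$ and has $j$th entry zero. Its entries $u_i^\top I_*^{-1}u_i$ are thus linear in $u_i$. This is (U) for the smaller model at the point $y$.

There are finitely many $J$. For one of them, these conclusions hold on a set of $t$ of positive measure. By analyticity, that smaller model satisfies (U) everywhere, and (3) holds on an open set with $\det I_*$ its information determinant at $y$. By induction, $D/\lambda_j$ is rational. Since $t/D=\sum_j(\lambda_j/D)v_j$, so are $D$ and every $\lambda_j$.

**Step 2: the form of $\lambda_j$.** Write $\lambda_j$ as a constant times $\prod_qq^{e_{qj}}$, over nonproportional irreducible complex polynomials $q$. Every linear relation among the $v_j$ holds among the $d\log\lambda_j$. Hence $e_{qj}=e_q(v_j)$ for a nonzero real linear form $e_q$, and
$$dg=\sum_j\lambda_j\,d\log\lambda_j=\sum_qe_q(t)\,\frac{dq}{q}.$$
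The left side has no poles, so $q$ divides $e_q$ and is proportional to it. Equation (2) now reads
$$\sum_q\frac{e_q(v_j)^2}{e_q(t)}=\partial_{v_j}\log D .$$
Let $\delta_q$ be the order of $D$ along $q=0$. Comparing poles gives $e_q(v_j)^2=\delta_qe_q(v_j)$. So $\delta_q\ne0$, and the form $e=e_q/\delta_q$ takes values in $\{0,1\}$ on the $v_j$. It enters $\lambda_j$ with exponent $\delta_qe(v_j)$.

Suppose $\delta_q>0$. At a generic point of $\{e=0\}$, the rational identity $t=\sum\lambda_jv_j$ involves only vectors with $e(v_j)=0$. These vectors span the hyperplane, so $e$ defines a facet of $C$. The identity $e(t)=\sum_{e(v_j)=1}\lambda_j$ forces $\delta_q=1$. Conversely, every facet occurs with a positive exponent, because the means off a facet tend to zero as $t$ approaches it.

We have found a set $L$ of facet forms and a multiset $M$ of non-facet forms, all $\{0,1\}$-valued on the $v_j$, such that
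$$\lambda_j=\frac{\prod_{\ell\in L_j}\ell(t)}{\prod_{m\in M_j}m(t)},\qquad v^\top I^{-1}v=\sum_{\ell\in L}\frac{\ell(v)^2}{\ell(t)}-\sum_{m\in M}\frac{m(v)^2}{m(t)}\quad(v\in\mathbb R^k). \tag{4}$$
Here $L_j$ and $M_j$ collect the forms equal to 1 at $v_j$. The constant factor is 1 because $\lambda_j\to1$ as $t\to v_j$. The second formula follows by differentiating $\log\lambda_j$.

Since $\lambda_j$ is homogeneous of degree one, $|L_j|=|M_j|+1$. Also, (4) gives $\log\lambda\in\operatorname{col}(V)$. Thus $\mu\in\operatorname{col}(V)$, which is condition 2.

**Step 3: a counting formula.** On the lattice generated by the $v_j$, put
$$Z(t)=\sum_{x\in\mathbb Z_{\ge0}^d:\,V^\top x=t}\ \prod_j\frac1{x_j!}.$$
This function vanishes off $C$. It is determined by $Z(0)=1$ and the recursion $g(t)Z(t)=\sum_jZ(t-v_j)$. We claim that, for lattice points in $C$,
$$Z(t)=\prod_{m\in M}m(t)!\Big/\prod_{\ell\in L}\ell(t)! . \tag{5}$$

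Let $\tilde Z$ be the right side, extended by zero. If $\ell(t)\ge1$ for all $\ell\in L_j$, then $t-v_j\in C$. By (4), $\tilde Z(t-v_j)/\tilde Z(t)$ is then the limit of $\lambda_j$ at $t$ from within $\Omega$. Otherwise both quantities vanish, since $\lambda_j\le\ell$ on $\Omega$ for $\ell\in L_j$. Summing over $j$ gives the recursion for $\tilde Z$, which proves (5).

**Step 4: a chordal graph.** Let $k\ge2$, and choose $v=v_j$ with $|L_j|$ maximal. Let $E$ be the set of edge vectors $v'-v$ of $P$ at $v$. Each form $e$ in $L_j$ or $M_j$ takes values in $\{0,-1\}$ on $E$. Put $K_e=\{u\in E:e(u)=-1\}$.

For $x\in\mathbb Z_{\ge0}^E$, write $x(K)=\sum_{u\in K}x_u$, and define
$$p_x(n)=n!\,Z\Big(nv+\sum_ux_uu\Big).$$
This counts ordered $n$-tuples of vertices with the indicated sum. The number of entries different from $v$ is bounded independently of $n$. So $p_x(n)$ is a fixed finite combination of the $\binom ns$, and is a polynomial valid for all integers $n\ge0$.

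Apply (5) for large $n$ and use $|L_j|=|M_j|+1$. With $(n)_s$ the falling factorial,
$$p_x(n)=\text{const}\cdot\prod_{\ell\in L_j}(n)_{x(K_\ell)}\Big/\prod_{m\in M_j}(n)_{x(K_m)},$$
where the constant is positive. If $x(K_\ell)>s\geq 0$ for some $\ell$ and an integer $s$, then $sv+\sum x_uu\notin C$, so $p_x(s)=0$. The order of $p_x$ at $s$ therefore satisfies
$$\#\{\ell:x(K_\ell)>s\}-\#\{m:x(K_m)>s\}\ \ge\ \begin{cases}1&\text{if the first count is positive,}\\0&\text{otherwise.}\end{cases} \tag{6}$$

Let $\Delta$ consist of all subsets of the sets $K_\ell$, and put
$$h(B)=\#\{\ell:B\subset K_\ell\}-\#\{m:B\subset K_m\}.$$
We show that $h$ is the indicator of $\Delta$.

- We have $h(\emptyset)=1$. For $x=1_{\{u\}}$ we have $p_x(n)=n$, so comparing degrees gives $h(\{u\})=1$.
- For nonempty $B$, take $x=1_B$ and $s=|B|-1$ in (6). This gives $h=0$ off $\Delta$ and $h\ge1$ on $\Delta$.
- For $B\in\Delta$ of size $q\ge2$, take $x=1_B$ and $s=q-2$. This gives $\sum_{u\in B}h(B\setminus u)-(q-1)h(B)\ge1$. By induction on $q$, $h(B)=1$.

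Next let $A$ and $B$ be disjoint, with $B\cup\{u\}\in\Delta$ for some $u\in A$. Take $x=|A|1_B+1_A$ and $s=|A||B|$. Then $x(K)>s$ exactly when $K$ contains $B$ and meets $A$. Inclusion–exclusion and (6) give
$$\sum_{\emptyset\ne A'\subset A}(-1)^{|A'|-1}h(B\cup A')\ge1. \tag{7}$$

Suppose that a minimal set outside $\Delta$ has at least three elements. Let $A$ be three of them and $B$ the rest. The sum in (7) is then $3-3=0$, a contradiction. So $\Delta$ is the set of cliques of a graph on $E$. If $A$ were a chordless cycle of length at least four, the sum with $B=\emptyset$ would again be zero. The graph is therefore chordal.

Every nonempty chordal graph has a vertex that lies in exactly one maximal clique (Dirac, 1961). The sets $K_\ell$ are pairwise incomparable: $K_\ell\subset K_{\ell'}$ implies $\ell\ge\ell'$ on $P$, and hence that the two facets coincide. So they are the maximal cliques, and some $u\in E$ lies in exactly one of them.

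**Step 5: undoing a split.** Exactly one facet form $\ell_-$ has $\ell_-(u)=-1$. By maximality of $|L_j|$, at most one facet form has $\ell(u)=1$. At least one does, because $-u\notin C$. Call it $\ell_+$. All other facet forms vanish at $u$.

If $\ell_-(v_i)=1$, then $v_i+u\in P$. Facet forms lie in $[0,1]$ on $P$, so $\ell_+(v_i)=0$. All facet values of $v_i+u$ are then 0 or 1, which makes it a vertex. Symmetrically, $v_i-u$ is a vertex whenever $\ell_+(v_i)=1$.

The configuration is thus the split of its face $\{\ell_+=0\}$ along $\ell_-$. Lemma 1 and induction on $k$ give condition 1.

### B.3 Homogeneity is automatic

The next lemma completes the proof of Theorem 1. We prove it for every count family.

**Lemma 2.** *Under Assumption 1, (U) implies that the model is homogeneous and that its loading vectors form a splitting configuration.*

We need two preliminary facts.

First, no count family has $\kappa''=z/Q(z)$ with $Q$ a real quadratic without real roots. Otherwise $G(z)=\sum c_xz^x$ would continue analytically along the positive axis. By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence is singular at that radius. So $G$ would be entire. But then $(z\,d/dz)^2\log G$ has only double poles, whereas $z/Q$ has simple poles.

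Second, suppose that the only linear relation among the loading vectors is $\sum\epsilon_jv_j=0$, with $\epsilon_j=\pm1$. Put $R_j=1/w_j$. The minimum formula in Lemma 1 gives $r_j=R_j-R_j^2/\sum_iR_i$. So (U) becomes
$$\sum_{i\ne j}\epsilon_iR_i'R_j=0, \tag{8}$$
where the sum is over ordered pairs and $R_i'=dR_i/d\theta_i$. This is the classical equation for separable minimal hypersurfaces; see Nitsche (1989) for surfaces. Write $1/\kappa''=\sum_{p\ge-1}\phi_pz^p$, with $\phi_{-1}=1$. For small $z_j=e^{\theta_j}$, (8) reads
$$\sum_{i<j}\nu_i\nu_j\sum_{p,q\ge-1}(\epsilon_ip+\epsilon_jq)\,\phi_p\phi_q\,z_i^pz_j^q=0. \tag{9}$$

*Proof of Lemma 2.* Choose a vertex $g$ of the nonempty polyhedron $\{g:g(v_j)\ge1\text{ for all }j\}$. The vectors indexed by $J=\{j:g(v_j)=1\}$ span $\mathbb R^k$.

Along $a-sg$, as $s\to\infty$, every $\gamma(\theta_j)$ tends to 1. Also $e^sI$ tends to the information $I_J(a)$ of a homogeneous Poisson model on $J$. Hence
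$$(v_j^\top I_J(a)^{-1}v_j)_{j\le d}\in\operatorname{col}(V)\quad\text{for all }a. \tag{10}$$
Section B.2 applies to this Poisson model. It remains to show that $J$ contains every index.

Suppose it does not, so that the model is inhomogeneous. By Lemma 1 we may pass to a minimal inhomogeneous face and repeat the construction there. Insert (4) for the model $J$ into (10). The functions $1/e(t)$ are linearly independent, so $(e(v_j)^2)_{j\le d}\in\operatorname{col}(V)$ for every $e$ in $L$ or $M$. This vector agrees with $(e(v_j))_j$ on the spanning set $J$. Therefore $e(v_j)\in\{0,1\}$ for every $j$. In particular, $J$ generates $C$.

A loading vector $v_0$ outside $J$ cannot lie in a proper face, since that face would be inhomogeneous. So $e(v_0)=1$ for all $e$ in $L$ or $M$. Any $m\in M$ is a nonnegative combination of facet forms, and evaluation at $v_0$ shows that the combination is convex. All these forms are $\{0,1\}$-valued on the $v_j$, so $m$ would itself be a facet form. Hence $M$ is empty, and $|L_j|=1$ for $j\in J$.

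It follows that $J$ indexes a basis $v_1,\dots,v_k$, with $k\ge2$, and that the only other vector is $v_0=v_1+\dots+v_k$. We apply (9) with $\epsilon_0=-1$, the other signs positive, and $z_0=cz_1\cdots z_k$ for some $c>0$.

*Case $k\ge4$.* The coefficient of $z_1^{-1}z_2^{-1}$ is $-2\nu_1\nu_2\ne0$, a contradiction.

*Case $k=3$.* The same coefficient gives $\nu_0\nu_3\phi_1=c\nu_1\nu_2$, so $\phi_1>0$. For $q\ge0$ with $q\ne1$, the coefficient of $z_1^{q-1}z_2^{-1}z_3^{-1}$ is a positive multiple of $\phi_q$. Thus $\kappa''=z/(1+\phi_1z^2)$, which the first fact excludes.

*Case $k=2$.* The coefficients of $z_1^qz_2^{-1}$ for $q=-1$, $q=0$ and $q\ge1$ give
$$\nu_0(\nu_1+\nu_2)\phi_0=2c\nu_1\nu_2,\qquad2\nu_0\nu_1\phi_1=c\nu_2(\nu_0+\nu_1)\phi_0,$$
$$(q+2)\nu_0\phi_{q+1}=-c(q-1)\nu_2\phi_q .$$
So $\phi_0>0$, $\phi_q=0$ for $q\ge2$, and
$$4\nu_1^2\phi_1=(\nu_0+\nu_1)(\nu_1+\nu_2)\phi_0^2 .$$
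Thus $\kappa''=z/(1+\phi_0z+\phi_1z^2)$ with $\phi_0^2<4\phi_1$, which is also excluded. ∎

## Appendix C. Proof of Theorem 2

Assume (U). By Lemma 2, the loading vectors form a splitting configuration. Call the configurations of the additive $2\times2$, $2\times3$ and $2\times2\times2$ tables a *square*, a *prism* and a *cube*.

**Step 1: a square face determines the family.** On a square face, apply (9) with $\epsilon=(1,-1,-1,1)$ and $z_1z_4=cz_2z_3$. Exponent vectors are now identified modulo $\epsilon$.

For $q\ge0$, no other representative of $(-1,0,0,q)$ has at most two nonzero entries. The coefficient of this class is $-\nu_1(\nu_2+\nu_3+\nu_4)\phi_0$ when $q=0$, and $(q-1)\nu_1\nu_4\phi_q$ when $q\ge1$. Hence $\kappa''=z/(1+\phi_1z^2)$. The value $\phi_1=0$ gives the Poisson family, and $\phi_1>0$ was excluded in B.3. So $\phi_1<0$, which is a sinh family.

Use the parametrization (1), and put $u_j=-\theta_j$. Then $R_j=(2\nu_j/\tau)\sinh u_j$. Write the constraint as $u_1+u_4=u_2+u_3+\delta$. In the free variables $x=u_2+u_3$, $y=u_2-u_1$ and $y'=u_3-u_1$, equation (8) is
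$$\begin{aligned}0={}&[\nu_1\nu_4\sinh(x+\delta)-\nu_2\nu_3\sinh x]+[\nu_1\nu_2\sinh y-\nu_3\nu_4\sinh(y+\delta)]\\&+[\nu_1\nu_3\sinh y'-\nu_2\nu_4\sinh(y'+\delta)].\end{aligned}$$
This holds identically if and only if $\delta=0$ and all $\nu_j$ are equal. Thus a square satisfies (U) exactly when it is a $2\times2$ block in a sinh family.

**Step 2: no face is a prism or a cube.** Suppose there is such a face. By Step 1 applied to its squares, the family is sinh, the multiplicities are equal and the parameters are additive. We can write its loading vectors as $(v_j,\pm1)$ and its parameters as $\theta_j\pm\eta$. Here $j$ ranges over a base, which is a triangle or a square.

A common factor in the variances does not affect (U), so take $w=1/\sinh(-\theta)$. Then $\gamma'=w^2$ and $\gamma^2=1+w^2$. Let $r_j$ and $S=\sum_jw_j$ refer to the base. Choose $\theta$ so that $(\gamma_j)_j=(\gamma(\theta_j))_j$ lies in the column space of the base. Block inversion of the information matrix gives
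$$r_{j,\pm}=\tfrac12(r_j+1/S)\mp\eta\gamma_j/S+O(\eta^2),$$
and therefore
$$\xi_{j,+}-\xi_{j,-}=\frac\eta S\{w_j^2(Sr_j-1)-2\}+O(\eta^2).$$
By (U), this difference cannot depend on $j$.

- For a triangle, every $\theta$ is allowed and $r_j=1/w_j$. Then $w_j^2(Sr_j-1)=w_j(S-w_j)$.
- For a square, let $\theta$ depend on the row of the table only, with variances $w_1$ and $w_2$. Then $r_j=\frac12\{1/w_j+1/(w_1+w_2)\}$, and $w_j^2(Sr_j-1)=w_j(w_1+w_2)$.

Both expressions depend on $j$ when $w_1\ne w_2$, a contradiction.

**Step 3: the remaining configurations.** We show by induction that a splitting configuration with no prism or cube face is a direct sum of points and squares. The configuration before the last split is a face, so it is such a direct sum. Let $F=\{f=1\}$ be the face of it that is split. The product of $F$ with a segment is a face of the new configuration.

If $|F|\ge3$, then $F$ has a triangle or a square as a face, which produces a prism or a cube. So $|F|\le2$. By linearity, $F$ meets each square summand in an even number of points. Splitting an edge of a square also produces a prism. Hence $F$ consists of one or two point summands, and the split turns them into two points or a square.

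Together with Step 1, this proves necessity in both parts. Sufficiency follows because clusters satisfy (U), blocks in a sinh family satisfy it by Step 1, and direct sums preserve it.

**Step 4: a block is not exactly unbiased.** Summing within clusters only changes $\tau$. If the fitted means were unbiased, completeness would make them equal to $E[X\mid V^\top X]$.

Condition on both margins of the table being $(1,2)$. The possible tables are $(0,1,1,1)$ and $(1,0,0,2)$. Under (1) their weights are $\tau^3$ and $\tau^3/2$, so the conditional mean is $(1,2,2,4)/3$. Since $e^{\theta_j}=\tanh(\lambda_j/\tau)$, this vector lies in the model only if
$$\tanh y\,\tanh4y=\tanh^22y,\qquad y=1/(3\tau).$$
This is impossible, because $\tanh2y/\tanh y=2/(1+\tanh^2y)$ is strictly decreasing for $y>0$. ∎
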